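\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{On the Loss of Dimension in Adaptive Sequential Monte Carlo Methods}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sequential Monte Carlo (SMC) samplers often tune their random walk Metropolis moves on the covariance of their own particles. Beskos, Jasra, Kantas and Thi\'ery proved, under regularity conditions, that such tuning leaves the asymptotic variance unchanged. We show that this equivalence has a sharp limit at finite sample sizes. Consider $N$ particles in $\bbR^d$, multinomial resampling at every stage, and $k$ moves per stage with the usual $1/d$ scaling. If $Nk=o(d^2)$, then for every sequence of targets all but $o(d)$ eigenvalues of the particle covariance decay exponentially in time, up to an explicit factor due to the importance weights. This factor is bounded for tempering with a bounded potential. For a fixed Gaussian target with unit weights, $k=o(d)$ and $d\ll Nk\ll d^2$, the perfectly tuned algorithm is consistent uniformly in time, whereas the adaptive estimate of each marginal variance, averaged over the first $d/k$ stages, tends to zero. In the same model, for a range of step sizes that includes the standard one, we prove that $N$ of order $d+d^2/k$, times a logarithm, keeps the particle mean and covariance accurate over polynomially long horizons. The threshold is therefore sharp up to that logarithm.
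\end{abstract}

\section{Introduction}

SMC samplers approximate a sequence of distributions $\{\eta_n\}_{n\ge0}$ on $\bbR^d$ by reweighting, resampling and moving $N$ particles \cite{chopin,ddj}. The particles can also be used to tune the moves. A standard choice is a random walk Metropolis kernel whose proposal covariance is $\ell^2/d$ times the covariance of the current particles, with $\ell\approx2.38$ \cite{rgg}.

The asymptotic theory of such methods is due to Beskos, Jasra, Kantas and Thi\'ery \cite{bjkt}. They compare the \emph{practical} algorithm, tuned on its particles, with a \emph{perfect} algorithm, tuned on the exact distributions. Their stability theorem states that, for bounded statistics and smooth families of invariant kernels, the two algorithms have the same asymptotic variance. This is a limit in $N$ at fixed dimension and horizon. For high-dimensional statistics, \cite[Section 6.2.3]{bjkt} bounds the leading term of a one-step error in a Gaussian model with unit weights. The remainder is left uncontrolled, and it is suggested that $N$ be taken proportional to the dimension of the statistic. For a covariance matrix that dimension is of order $d^2$. We ask how much smaller $N$ can be before the two algorithms cease to resemble one another.

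Later work on adaptive SMC includes variance estimation \cite{du} and non-asymptotic bounds for adaptive temperatures \cite{giraud}. The high-dimensional and finite-sample results of \cite{bcj,marion,lefay} concern kernels that are not tuned on the particles. The closest work to ours is that of Song and Lam \cite{song}. They describe how a single resampling step changes the spectrum of the particle second-moment matrix when $N$ is proportional to $d$, and they note that the log-determinant decreases in expectation. They do not consider moves or repeated steps. For covariance-preconditioned ensembles without resampling, \cite{nusken} identifies a correction of order $d/N$, and the experiments of \cite{albert} indicate that a moderate multiple of $d$ particles is enough. Loss of diversity under repeated sampling is classical in population genetics \cite{feller}. It is also familiar when a model is refitted to its own samples \cite{shapiro,shumailov}, and covariance learning rates proportional to $d^{-2}$ are standard in evolution strategies \cite{hansen}. We know of no earlier result that determines when Metropolis moves can offset this loss.

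\subsection{Results and Structure}

Let $k$ be the number of Metropolis steps per stage, $C_n$ the particle covariance at stage $n$, and $\theta=Nk/d^2$. Unless stated otherwise, resampling is multinomial and takes place at every stage, as in \cite{bjkt}.

The first part of the article gives a lower bound that holds for all targets. The mechanism is a balance of $r$-dimensional volumes. Resampling removes about $r^2/(2N)$ from the logarithm of a squared volume. A move tuned on the particles can restore at most $\OO(r/d+\sqrt{r/d})$, whatever the target and the acceptance rule. As a result, if $\theta\le1$ and $r\ge Kd\,\theta^{2/3}$ for a constant $K=K(\ell)$, then with probability at least $1-e^{-r}$
\[
\lambda_r(C_n)\le \frac{e^2\tr\Sigma(\eta_0)}{r}\;\Omega_n\;e^{-nr/(4N)}\qquad\text{for all }n\ge0 .
\]
Here $\lambda_r$ is the $r$-th largest eigenvalue, $\Sigma(\eta_0)$ is the initial covariance, and $\Omega_n$ is the product over stages of the ratio of the largest to the average weight. The bound is informative when the weights vary slowly, as they do for fine tempering schedules. On bounded state spaces, a small ridge in the proposal only stops the decay at a correspondingly small level. In a model with noisy weights, the decay occurs under every unbiased resampling scheme.

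The second part concerns a fixed Gaussian target with unit weights. There the perfect algorithm estimates each fixed expectation accurately once $N\gg1+d/k$. If $k\ll d$ and $Nk\ll d^2$, the practical algorithm fails even for one-dimensional marginals. Conversely, for $\ell\le3$ and polynomial horizons, it estimates the mean and covariance accurately once $N\gg(d+d^2/k)\log d$, with $N$ and $k$ polynomial in $d$. Thus, for bounded $k$, the sample size suggested in \cite{bjkt} cannot be reduced. Additional moves reduce it by a factor $k$ and no more, up to a logarithm, until $k$ reaches $d$.

Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:ex} gives examples. Section~\ref{sec:collapse} contains the lower bound and Section~\ref{sec:gauss} the Gaussian results. Section~\ref{sec:summ} lists what remains open. Two technical lemmas are proved in the appendix.

\section{Algorithm and Notations}\label{sec:algo}

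\subsection{Notations and definitions}

We write $\Sigma(\mu)$ for the covariance matrix of a probability measure $\mu$, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. Also $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. For a $d\times d$ matrix $A\succeq0$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, set
\[
W_r(A)=\sum_{|J|=r}\det A_{JJ}=\sum_{|J|=r}\ \prod_{j\in J}\lambda_j(A),\qquad W_0(A)=1,
\]
where $J$ ranges over subsets of $\{1,\dots,d\}$. The function $W_r$ is increasing for $\preceq$, and
\begin{equation}\label{eq:W}
\lambda_r(A)^r\le W_r(A)\le\frac{(\tr A)^r}{r!}\le\Big(\frac{e\tr A}{r}\Big)^r,\qquad \det(I+A)=\sum_{j=0}^dW_j(A).
\end{equation}

\subsection{SMC Algorithm}

The particles $x_0^1,\dots,x_0^N$ are independent draws from a law $\eta_0$ with finite second moments. Let $\FF_n$ be the history up to stage $n$, and write $\E_n=\E[\,\cdot\mid\FF_n]$. Set
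\[
\eta_n^N=\frac1N\sum_{i=1}^N\delta_{x_n^i},\qquad m_n=\frac1N\sum_{i=1}^Nx_n^i,\qquad C_n=\Sigma(\eta_n^N).
\]
At stage $n$ we are given a potential $G_n>0$ and a matrix $H_n\succeq0$, both of which may depend on $\FF_n$. Let $\widehat\eta^N_n$ be the probability measure proportional to $G_n\,d\eta_n^N$. The new particles $x_{n+1}^i$ are, given $\FF_n$, independent copies of $X_k$, where $k\ge1$ and
\begin{equation}\label{eq:move}
X_0\sim\widehat\eta_n^N,\qquad X_{t+1}=X_t+a_tw_t\quad(0\le t<k).
\end{equation}
Given the past, $w_t$ has law $\Normal(0,H_n)$. The variable $a_t\in\{0,1\}$ indicates acceptance. In practice it comes from the Metropolis rule for $\eta_{n+1}$, but in Section~\ref{sec:collapse} it may be any function of $\FF_n$, $X_0,\dots,X_t$, $w_t$ and independent auxiliary randomness.

The weights enter our bounds through
\[
\omega_n=\max_{i}\frac{G_n(x_n^i)}{\eta_n^N(G_n)}\ge1,\qquad\Omega_n=\prod_{p<n}\omega_p .
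\]
Since $\widehat\eta_n^N\le\omega_n\eta_n^N$, and second moments are smallest about the mean, we have
\begin{equation}\label{eq:dom}
\Sigma(\widehat\eta_n^N)\preceq\omega_nC_n .
\end{equation}

\section{Motivating Examples}\label{sec:ex}

\subsection{Tempering}

Let $G_n=e^{-(\beta_{n+1}-\beta_n)V}$, where $V$ is bounded and $\beta_0\le\beta_1\le\dots\le\beta_*$. The temperatures may be chosen adaptively. Then
\[
\Omega_n\le\exp\{(\beta_*-\beta_0)(\sup V-\inf V)\}
\]
for every $n$ and every schedule. Refining the schedule therefore adds resampling steps without increasing our bound on $\Omega_n$.

\subsection{Sequential Bayesian Parameter Inference}

Let $G_n(x)$ be the likelihood of the next observation, as in \cite{chopin} and \cite[Section 3.1]{bjkt}. Every particle lies within $(N\tr C_n)^{1/2}$ of $m_n$. If each $\log G_n$ is $c$-Lipschitz, then $\log\omega_n\le2c\,(N\tr C_n)^{1/2}$. Hence $\log\Omega_n=\OO(\sqrt n)$ whenever the particles contract at the usual posterior rate $\tr C_n=\OO(1/n)$.

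\section{Loss of Dimension for General Targets}\label{sec:collapse}

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] There is a constant $h>0$ such that $H_n\preceq h\,\omega_nC_n$ for all $n$.
\end{itemize}
By \eqref{eq:dom}, this covers both usual choices, $H_n=hC_n$ and $H_n=h\Sigma(\widehat\eta_n^N)$. It also allows $h$ to be replaced by any adaptive step size bounded by $h$. Nothing is assumed about the targets. For $1\le r\le d$ define
\[
g_r=h+\sqrt{\frac{2h}{\pi r}},\qquad\kappa_r=\frac{r+1}{2N}-kg_r .
\]

\subsection{Exponential Collapse}

\begin{theorem}[Collapse]\label{thm:collapse}
Assume (A1) and let $1\le r\le d$. Then $W_r(C_n)\,(e^{n\kappa_r}/\Omega_n)^r$ is a non-negative supermartingale. With probability at least $1-e^{-r}$,
\[
\lambda_r(C_n)\le\frac{e^2\tr\Sigma(\eta_0)}{r}\;\Omega_n\,e^{-n\kappa_r}\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{cor}\label{cor:collapse}
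Assume (A1) with $h=\ell^2/d$, and put $\theta=Nk/d^2$. If
\[
r_*:=d\max\{8\ell^2\theta,\;4(\ell\theta)^{2/3}\}\le r\le d,
\]
then Theorem~\ref{thm:collapse} holds with $\kappa_r\ge r/(4N)$.
\end{cor}

So when $Nk=o(d^2)$ and $\Omega_n$ is bounded, the particles approach exponentially fast a (possibly moving) affine subspace of dimension $o(d)$. The weights may also grow steadily. Suppose that $\log\omega_n\le ck/d$, so that they accumulate a bounded amount over the $d/k$ stages in which a random walk makes order-one progress. Then the decay rate is still at least $r/(8N)$ for $r\ge\max(r_*,8c\theta d)$. For $\ell=2.38$, the condition $Nk\le d^2/16$ already gives $\kappa_d>0$.

The proof uses two lemmas. The first is a classical identity for the generalised variance \cite{wilks,vaart}, which we prove for completeness. The second bounds what the moves can achieve.

\begin{lem}\label{lem:sample}
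If $\mu^N$ is the empirical measure of $N$ independent draws from a law $\mu$ with finite second moments, then
\[
\E\,W_r(\Sigma(\mu^N))=\prod_{j=1}^r\Big(1-\frac jN\Big)\,W_r(\Sigma(\mu))\le e^{-r(r+1)/(2N)}\,W_r(\Sigma(\mu)).
\]
\end{lem}

\begin{proof}
For $|J|=r$ let $y^J=(1,y_J)\in\bbR^{r+1}$. Taking a Schur complement shows that $\det\Sigma(\mu)_{JJ}=\det\int y^J(y^J)^\top\mu(dy)$. The Cauchy--Binet formula, in its integral form, then gives
\begin{equation}\label{eq:simplex}
W_r(\Sigma(\mu))=\frac1{(r+1)!}\int\sum_{|J|=r}\det[y_0^J,\dots,y_r^J]^2\;\mu(dy_0)\cdots\mu(dy_r).
\end{equation}
Apply this to $\mu^N$. The integrand vanishes when two arguments coincide, so only tuples of distinct particle labels contribute. These form a fraction $\prod_{j=1}^r(1-j/N)$ of all tuples, and each has law $\mu^{\otimes(r+1)}$.
\end{proof}

\begin{lem}\label{lem:move}
Let $A\succeq0$. Suppose that $X_0$ has covariance at most $A$ and that $X_{t+1}=X_t+a_tw_t$. Here $w_t\sim\Normal(0,H)$ given the past, $H\preceq hA$, and the $a_t\in\{0,1\}$ are arbitrary. Then
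\[
W_r(\operatorname{Cov}X_k)\le e^{rkg_r}\,W_r(A).
\]
\end{lem}

\begin{proof}
Replacing $A$ by $A+\delta I$ and letting $\delta\downarrow0$, we may assume that $A$ is invertible. After a rotation it is diagonal. Fix $J$ with $|J|=r$. Let $U_t$ and $z_t$ be the $J$-coordinates of $A^{-1/2}(X_t-\E X_0)$ and $A^{-1/2}w_t$, and put $s_t=\E|U_t|^2$. Then $s_0\le r$. For either value of $a_t$,
\[
|U_{t+1}|^2\le|U_t|^2+2(U_t\cdot z_t)_++|z_t|^2 .
\]
Given the past, $z_t$ is a centred Gaussian vector with covariance at most $hI_r$. Therefore
\[
s_{t+1}\le s_t+\sqrt{2hs_t/\pi}+hr ,
\]
and by induction $s_t\le r(1+g_r)^t$. The arithmetic--geometric mean inequality gives
\[
\det(\operatorname{Cov}X_k)_{JJ}=\det A_{JJ}\cdot\det\operatorname{Cov}U_k\le\det A_{JJ}\cdot(s_k/r)^r\le e^{rkg_r}\det A_{JJ}.
\]
Summing over $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
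Condition on $\FF_n$. By (A1) and \eqref{eq:dom}, Lemma~\ref{lem:move} applies to \eqref{eq:move} with $A=\omega_nC_n$. The new particles are independent copies of $X_k$, so Lemma~\ref{lem:sample} gives
\[
\E_nW_r(C_{n+1})\le e^{-r\kappa_r}\,\omega_n^r\,W_r(C_n).
\]
This is the supermartingale property. By Lemma~\ref{lem:sample} and \eqref{eq:W}, the initial expectation is at most $B=(e\tr\Sigma(\eta_0)/r)^r$. By the maximal inequality, with probability at least $1-e^{-r}$ the supermartingale never exceeds $e^rB$. Now use $\lambda_r^r\le W_r$ and take $r$-th roots.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
We have $r\ge8Nkh$ and $r^3\ge64N^2k^2h\ge(128/\pi)N^2k^2h$. Hence each of the two terms in $kg_r$ is at most $r/(8N)$.
\end{proof}

\begin{rem}\label{rem:weights}
If $H_n\preceq h\Sigma(\widehat\eta_n^N)$, we may take $A=\Sigma(\widehat\eta_n^N)$ in the proof. Then $\omega_n$ can be replaced by $\{W_r(\Sigma(\widehat\eta_n^N))/W_r(C_n)\}^{1/r}$, with $0/0=1$. This ratio is at most one whenever reweighting contracts the particles, however uneven the weights are.
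\end{rem}

\subsection{Regularised Proposals}

One often adds a ridge $\varepsilon I$ to $C_n$. On a bounded state space with bounded potentials, the statistic $(x,xx^\top)$ is bounded and the ridged kernel depends smoothly on its mean. This is the setting of the stability theorem of \cite{bjkt}. The loss of dimension persists there.

\begin{prop}\label{prop:ridge}
Suppose that, for constants $R$, $\omega$ and $0<\varepsilon\le R/(2d)$, and for all $n$,
\[
\tr C_n\le R,\qquad\omega_n\le\omega,\qquad H_n\preceq h\omega(C_n+\varepsilon I).
\]
If $2r\le d$ and $r(\kappa_r-\log\omega)\ge1$, then
\[
\E\,\lambda_{2r}(C_n)\le4\sqrt{Rd\varepsilon}\qquad\text{for all }n\ge2d\log\{R/(d\varepsilon)\}.
\]
\end{prop}

\begin{proof}
Put $\varrho=2d\varepsilon\le R$ and $F_n=\det(I+C_n/\varrho)=\sum_j\varrho^{-j}W_j(C_n)$. The sequence $\kappa_j$ is increasing. For $j\ge r$, Lemmas~\ref{lem:sample} and~\ref{lem:move} with $A=\omega(C_n+\varepsilon I)$ therefore give $\E_nW_j(C_{n+1})\le e^{-1}W_j(C_n+\varepsilon I)$. For $j<r$ we use $W_j(C_{n+1})\le R^j/j!$. Since
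\[
\det\{I+(C_n+\varepsilon I)/\varrho\}\le(1+\varepsilon/\varrho)^dF_n\le e^{1/2}F_n ,
\]
we obtain $\E_nF_{n+1}\le e^{-1/2}F_n+e(R/\varrho)^r$. Also $F_0\le\{R/(d\varepsilon)\}^d$. For the stated $n$ it follows that $\E F_n\le1+7(R/\varrho)^r\le8(R/\varrho)^r$. Finally $F_n\ge(\lambda_{2r}(C_n)/\varrho)^{2r}$, and Jensen's inequality gives $\E\lambda_{2r}(C_n)\le\sqrt{8R\varrho}$.
\end{proof}

\subsection{Noisy Weights and Other Resampling Schemes}

When the weights are nearly equal, one could try to escape Theorem~\ref{thm:collapse} with a resampling scheme of lower variance. This does not help if the weights are themselves noisy. We show this for a simple model of estimated weights. A scheme is called unbiased if each particle has, on average, $N$ times its normalised weight as offspring.

\begin{prop}\label{prop:noise}
Suppose that each weight $G_n(x_n^i)$ is multiplied by an independent Gamma variable of mean $1$ and variance $\nu>0$, and let $\widehat\eta_n^N$ include this noise. Suppose that $\sup G_n/\inf G_n\le\omega$, that $H_n\preceq h\Sigma(\widehat\eta_n^N)$, and that the starting points in \eqref{eq:move} are drawn by any unbiased scheme. If $r\le d$ and $r\nu\le N$, then
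\[
\E\,\lambda_r(C_n)\le\frac{e\tr\Sigma(\eta_0)}{r}\;\omega^n\exp\Big\{-n\Big(\frac{\nu(r+1)}{4N}-kg_r\Big)\Big\}.
\]
\end{prop}

\begin{proof}
The function $f=W_r^{1/r}$ is increasing and concave on positive semidefinite matrices \cite{marcus}. Condition on $\FF_n$ and the noise. By unbiasedness, the mean of $\eta_{n+1}^N$ is the law of $X_k$ in \eqref{eq:move}. Hence the mean of $C_{n+1}$ is at most $\operatorname{Cov}X_k$. By Jensen's inequality and Lemma~\ref{lem:move}, the mean of $f(C_{n+1})$ is at most $e^{kg_r}f(\Sigma(\widehat\eta_n^N))$.

Let $\mu$ be the particle measure weighted by the noise alone. As in \eqref{eq:dom}, $\Sigma(\widehat\eta_n^N)\preceq\omega\Sigma(\mu)$. The weights of $\mu$ are Dirichlet with parameters $1/\nu$, so a product of $r+1$ distinct weights has mean $\prod_{j=0}^r(N+j\nu)^{-1}$. By \eqref{eq:simplex},
\[
\E_nW_r(\Sigma(\mu))=W_r(C_n)\prod_{j=1}^r(1+j\nu/N)^{-1}\le e^{-\nu r(r+1)/(4N)}\,W_r(C_n).
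\]
Apply Jensen's inequality once more, iterate over $n$, and use \eqref{eq:W}.
\end{proof}

\section{The Threshold in a Gaussian Model}\label{sec:gauss}

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A2})] For all $n$, $\eta_n=\eta:=\Normal(0,I_d)$ and $G_n\equiv1$. Proposals are accepted by the Metropolis rule for $\eta$, and $h=\ell^2/d$. The practical algorithm uses $H_n=hC_n$ and the perfect algorithm uses $H_n=hI$.
\end{itemize}
The target and weights are those of \cite[Section 6.2.3]{bjkt}, where the adapted statistic is also unbounded. The kernel is the random walk of \cite[Section 3.1]{bjkt}. By affine equivariance, the results transfer to any non-degenerate Gaussian target. From now on $K$, and the constants in $\OO(\cdot)$, depend only on $\ell$.

A proposal $x+w$ is accepted with probability $\psi(L)$, where
\[
\psi(L)=\min(1,e^L),\qquad L=-x\cdot w-|w|^2/2 .
\]
The expected change in $|x|^2$ during one move is thus $-2\,\E[L\psi(L)]$.

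\subsection{Comparison with the Perfect Algorithm}

\begin{theorem}[Separation]\label{thm:sep}
Assume (A2).
\begin{enumerate}
\item[(i)] For the perfect algorithm, every $n\ge0$ and every $\phi\in L^2(\eta)$,
\[
\E\big[\{\eta_n^N(\phi)-\eta(\phi)\}^2\big]\le K\,\frac{1+d/k}{N}\,\Var_\eta(\phi).
\]
\item[(ii)] Let $\vartheta=k(N+d)/d^2\le1$ and $n=\lceil d/k\rceil$. For the practical algorithm and every unit vector $v$,
\[
\frac1n\sum_{p=0}^{n-1}\E[v^\top C_pv]\le K\vartheta^{1/9}.
\]
\end{enumerate}
\end{theorem}

Suppose that $k=o(d)$ and $d\ll Nk\ll d^2$. Then the perfect algorithm estimates the variance of $v\cdot x$, which is $1$, consistently and uniformly in time. The practical estimate tends to $0$ at most of the first $d/k$ stages. Bounded test functions are affected too, because $|\eta_p^N(e^{\mathrm i v\cdot x})|\ge1-v^\top C_pv/2$ while $\eta(e^{\mathrm i v\cdot x})=e^{-1/2}$.

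\begin{proof}
(i) Let $P$ be the perfect one-step kernel. By \cite[Theorem 1]{alpw}, its norm on centred functions in $L^2(\eta)$ is at most $1-c/d$, where $c=1.972\times10^{-4}\,\ell^2e^{-2\ell^2}$. Take $\eta(\phi)=0$. Every particle has law $\eta$, so conditional independence gives
\[
\E[\eta_n^N(\phi)^2]=N^{-1}\eta(\phi^2)+(1-N^{-1})\,\E[\eta_{n-1}^N(P^k\phi)^2].
\]
Iterating, $\E[\eta_n^N(\phi)^2]\le N^{-1}\eta(\phi^2)\sum_{j\ge0}(1-c/d)^{2kj}\le N^{-1}\eta(\phi^2)\{1+d/(2ck)\}$.

(ii) By rotational invariance, $\E[v^\top C_pv]=\E\tr C_p/d$. Let $X_{p,t}$ be the position of the first particle after $t$ moves in stage $p<n$. Given $\FF_p$, $X_{p,0}$ has law $\eta_p^N$. Also $X_{p,k}$ and $X_{p+1,0}$ have the same law.

A move is accepted when $-L$ is at most an independent standard exponential variable. It therefore increases $|x|^2$ by at most an independent $\chi^2_2$ variable. We have $nk\le2d$, and the ancestral line is chosen independently of the moves. Hence $|X_{p,t}|^2$ is stochastically dominated by $\chi^2_{5d}$. In particular
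\[
\E\tr C_p\le5d,\qquad\E|X_{p,t}|^4\le35d^2 .
\]
The first bound allows us to assume that $\vartheta$ is smaller than a constant depending on $\ell$. Put
\[
r=\lceil\vartheta^{4/9}d\rceil,\qquad y=\vartheta^{-1/3}.
\]
Then $r_*\le r\le d$. Since $\vartheta\ge1/d$, also $r\le2\vartheta^{4/9}d$. Let $P_p$ be the projection onto the eigenvectors of $C_p$ with eigenvalue larger than $y$. We have
\begin{equation}\label{eq:split}
\tr C_p\le\tr(P_pC_p)+ry+d\,\lambda_r(C_p),
\end{equation}
and $ry\le2d\vartheta^{1/9}$. We bound the averages of the other two terms.
\begin{itemize}
\item By the supermartingale of Theorem~\ref{thm:collapse}, Corollary~\ref{cor:collapse} and Jensen's inequality, $\E\lambda_r(C_p)\le(ed/r)e^{-pr/(4N)}$. Hence
\[
\frac1n\sum_{p<n}\E\lambda_r(C_p)\le\frac{ek}{r}\Big(1+\frac{4N}r\Big)\le\frac{4e\vartheta d^2}{r^2}\le4e\vartheta^{1/9}.
\]
\item Put $J_{p,t}=\sqrt{2h/\pi}\;\E|C_p^{1/2}X_{p,t}|$, which equals $2\E(X_{p,t}\cdot w)_-$ for the next proposal increment $w$. We have $L\psi(L)\ge L_+-1/e$ and $2L_+\ge2(x\cdot w)_--|w|^2$. So
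\[
\E|X_{p,t+1}|^2-\E|X_{p,t}|^2\le1+5\ell^2-J_{p,t}.
\]
Summing over $p<n$ and $t<k$, and using $d\le nk$, shows that the average of the $J_{p,t}$ is at most $2+5\ell^2$.

Next, $\E|P_pX_{p,t}|\le K\sqrt{d/y}\,J_{p,t}$, and H\"older's inequality gives
\[
\E|P_pX_{p,t}|^2\le(\E|P_pX_{p,t}|)^{2/3}(\E|X_{p,t}|^4)^{1/3}\le Kd\,y^{-1/3}J_{p,t}^{2/3}.
\]
One move decreases $\E|P_pX_{p,t}|^2$ by at most $2\E(P_pX_{p,t}\cdot w)_-\le J_{p,t}$. Therefore
\[
\E\tr(P_pC_p)\le\E|P_pX_{p,0}|^2\le\frac1k\sum_{t<k}\E|P_pX_{p,t}|^2+\sum_{t<k}J_{p,t}.
\]
By Jensen's inequality, the average of the right side over $p<n$ is at most $K(dy^{-1/3}+k)\le2Kd\vartheta^{1/9}$.
\end{itemize}
Substituting these bounds in \eqref{eq:split} proves (ii).
\end{proof}

\subsection{Stability above the Threshold}

\begin{theorem}[Stability]\label{thm:stab}
Assume (A2) with $0<\ell\le3$. There are $K,\zeta_0>0$, depending only on $\ell$, with the following property. Let $n\ge1$ and $\Lambda\ge\log(2nNkd)$, and suppose that
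\[
\zeta:=\Big\{\Lambda\Big(\frac{d^2}{Nk}+\frac dN+\frac1d\Big)\Big\}^{1/2}\le\zeta_0 .
\]
Then, with probability at least $1-Ke^{-\Lambda}$, the practical algorithm satisfies
\[
\max_{p\le n}\big(\|C_p-I\|+|m_p|\big)\le K\zeta .
\]
\end{theorem}

When $n$, $N$ and $k$ are polynomial in $d$, the error thus tends to zero if $N\gg(d+d^2/k)\log d$. In the other direction, $C_p$ is singular if $N\le d$. If $Nk$ is at most a small multiple of $d^2$, Corollary~\ref{cor:collapse} shows that half of its eigenvalues are small after $\OO(1+N/d)$ stages.

The proof is a bootstrap on three quantities: the mean, the second-moment matrix and the norms of the individual particles. We first describe one move.

\begin{lem}\label{lem:one}
Let $0<\ell\le3$. There are constants $b_0,\gamma>0$, $c_0\in\bbR$ and $\chi\in(-\frac12,\frac12)$, depending only on $\ell$, for which the following holds. Let $d\ge2$, $\epsilon\le1/10$, $\|C-I\|\le2\epsilon$ and $\big||x|^2/d-1\big|\le2\epsilon$. Let $x'=x+aw$ be a Metropolis move with $w\sim\Normal(0,hC)$. Put
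\[
\sigma=\frac{\tr C}d-1,\qquad q(x)=\frac{x^\top Cx-\tr C}{d},\qquad\delta=\epsilon^2+\sqrt{\frac{\log d}{d}},
\]
and let $\alpha(x)=\E\psi(L)$, $b(x)=\E\psi'(L)$. Then, for every unit vector $v$,
\begin{align}
\E[aw]&=-h\,b(x)\,Cx+\OO(h^{3/2}),\label{eq:o1}\\
\E[a(v\cdot w)^2]&=h\,\alpha(x)\,v^\top Cv+\OO\big(h^{3/2}(1+|v^\top Cx|)\big),\label{eq:o2}\\
\E|x'|^2-|x|^2&=-\ell^2\gamma\,q(x)+\OO(\delta),\label{eq:o3}\\
b(x)&=b_0\{1+\chi q(x)\}+\OO(|\sigma|+\delta),\label{eq:o4}\\
\alpha(x)&=2b_0+c_0q(x)+\OO(|\sigma|+\delta).\label{eq:o5}
\end{align}
\end{lem}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Set $\epsilon=K_1\zeta$, where $K_1\ge1$ will be fixed at the end. We take $\zeta_0$ so small that $\epsilon\le1/10$ and $\epsilon^2\le\zeta$. Then $\delta\le2\zeta$ and $h^{1/2}=\OO(\zeta)$. \emph{No constant in $\OO(\cdot)$ below depends on $K_1$.}

Divide each stage into one resampling step and $k$ sweeps, in each of which every particle makes one move. Number these steps $u=1,\dots,n(k+1)$. A bar denotes an average over the current particles. After step $u$, let
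\[
m(u)=\overline{x},\qquad S(u)=\overline{xx^\top},\qquad\rho^i(u)=|x^i|^2/d-1 .
\]
Let $T$ be the first $u\ge0$ at which one of the conditions
\begin{equation}\label{eq:boot}
\|S(u)-I\|\le\epsilon,\qquad|m(u)|\le\epsilon,\qquad\max_i|\rho^i(u)|\le2\epsilon
\end{equation}
fails, with $T=\infty$ if none does. A sweep $u\le T$ uses a matrix $C=S(u')-m(u')m(u')^\top$ with $u'<u$. Hence $\|C-I\|\le\epsilon+\epsilon^2$, and Lemma~\ref{lem:one} applies to every particle in that sweep.

Let $Y$ be one of $m$, $S-I$ and $\bar\rho$, or the value of $\rho$ along the ancestral line of a given particle at a given step $t$. In the last case we condition on all the resampling indices. These are independent of the initial particles and of the randomness used in the moves, because $G_n\equiv1$. Let $h_u=h$ for a sweep and $h_u=0$ for a resampling step. For $c\in\{b_0,2b_0,\gamma\}$ put
\[
\Pi_{u,t}=\prod_{u<u'\le t}(1-ch_{u'}),\qquad Z(t)=\sum_{u=1}^t\Pi_{u,t}\,\mathbf 1_{\{u\le T\}}\big(Y(u)-\E[Y(u)\mid\text{past}]\big).
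\]

\begin{lem}\label{lem:noise}
With probability at least $1-Ke^{-\Lambda}$, we have $\|Y(0)\|+\|Z(t)\|=\OO(\zeta)$ simultaneously for all $t\le n(k+1)$ and all these choices of $Y$ and $c$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We work on the event of Lemma~\ref{lem:noise}. In each of the four cases, $Y$ has zero drift (conditional mean increment) at resampling steps. Suppose that at every sweep $u\le T$ its drift is $-ch\{Y(u-1)-F(u)\}$ with $\|F(u)\|\le f$. Solving this linear recursion, and using $\sum_uch_u\Pi_{u,t}\le1$, gives
\begin{equation}\label{eq:rec}
\|Y(t)\|\le f+\OO(\zeta)\qquad\text{for }t\le T .
\end{equation}
We apply this to the four quantities in turn.
\begin{itemize}
\item \emph{The average norm.} By \eqref{eq:o3}, the drift of $\bar\rho$ is $-h\gamma\bar q+\OO(h\zeta)$. Moreover
\[
\bar q=\tr\{C(S-I)\}/d=\bar\rho+\OO(\epsilon^2).
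\]
Thus \eqref{eq:rec} gives $\bar\rho(t)=\OO(\zeta)$ for $t\le T$. In every sweep $u\le T$ it follows that $\bar q=\OO(\zeta)$ and $\sigma=\bar\rho(u')-|m(u')|^2/d=\OO(\zeta)$.

\item \emph{The individual norms.} We have $q(x^i)=\rho^i+(x^i)^\top(C-I)x^i/d-\sigma$, so $|q(x^i)-\rho^i|\le\epsilon+\OO(\zeta)$. Applying \eqref{eq:o3} and \eqref{eq:rec} along ancestral lines gives
\[
\max_i|\rho^i(t)|\le\epsilon+\OO(\zeta)\qquad\text{for }t\le T .
\]
Consequently $\max_i|q(x^i)|\le2\epsilon+\OO(\zeta)$ in every sweep $u\le T$.

\item \emph{The second moments.} Put $S_b=\overline{b\,xx^\top}$ and $Q=\overline{q\,xx^\top}$. For every vector $v$ we have $\overline{|v\cdot x|}\le\|S\|^{1/2}|v|=\OO(|v|)$. Hence \eqref{eq:o1} and \eqref{eq:o2} show that the drift of $S$ is
\[
h(\bar\alpha C-CS_b-S_bC)+\OO(h^{3/2})
\]
in operator norm. By \eqref{eq:o4}, \eqref{eq:o5} and the previous two steps,
\[
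\bar\alpha=2b_0+\OO(\zeta),\qquad S_b=b_0(S+\chi Q)+\OO(\zeta),\qquad\|Q\|\le2\epsilon+\OO(\zeta).
\]
Expand about $I$. Products of two terms of size $\OO(\epsilon)$ are $\OO(\zeta)$, and the terms linear in $C-I$ cancel. The drift is therefore $-2b_0h(S-I+\chi Q)+\OO(h\zeta)$. By \eqref{eq:rec},
\[
\|S(t)-I\|\le2|\chi|\epsilon+\OO(\zeta)\qquad\text{for }t\le T .
\]

\item \emph{The mean.} In the same way, the drift of $m$ is $-b_0h(m+\chi\,\overline{qx})+\OO(h\zeta)$. Here $|\overline{qx}|\le\max_i|q(x^i)|\,\|S\|^{1/2}\le2\epsilon+\OO(\zeta)$. Hence $|m(t)|\le2|\chi|\epsilon+\OO(\zeta)$ for $t\le T$.
\end{itemize}
Let $K_0\ge1$ dominate the constants in the final bounds of the last three steps. Since $|\chi|<1/2$, we may choose $K_1=K_0/(1-2|\chi|)$. Then \eqref{eq:boot} holds at every step $t\le T$, which forces $T=\infty$. The theorem follows.
\end{proof}

\section{Summary}\label{sec:summ}

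Moves that are tuned on the particle covariance can rebuild lost directions only at a limited rate. When $Nk$ is small compared with $d^2$ and the weights vary slowly, multinomial resampling removes directions faster than that, for every target. In the Gaussian model the resulting threshold $N\asymp d+d^2/k$ is sharp up to a logarithm. It is $d$ times the sample size that suffices for the perfect algorithm to estimate a fixed expectation.

Several questions remain. We have not shown that the exponent $2/3$ in the number of surviving directions is optimal. Theorem~\ref{thm:stab} covers only the first two moments of a Gaussian target with unit weights. Finally, when the weights are exact and far from uniform, our lower bound gives information only through Remark~\ref{rem:weights}.

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

The function $\psi$ is Lipschitz, with $\psi'(L)=e^L\mathbf 1_{\{L<0\}}$, and $\nabla_wL=-(x+w)$. Gaussian integration by parts gives
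\begin{align*}
\E[\psi(L)w]&=-hC\,\E[\psi'(L)(x+w)],\\
\E[\psi(L)(v\cdot w)^2]&=h\,\alpha(x)\,v^\top Cv-h\,\E[\psi'(L)(v\cdot w)\,v^\top C(x+w)].
\end{align*}
We have $0\le\psi'\le1$, and $\E(v\cdot w)^2=\OO(h)$ for every unit vector $v$. This proves \eqref{eq:o1} and \eqref{eq:o2}.

For the other estimates we use the Gaussian approximation of $L$ from the theory of optimal scaling \cite{rgg,jlm}. Put
\[
s=hx^\top Cx=\ell^2(1+\sigma+q),\qquad\tau=h\tr C=\ell^2(1+\sigma).
\]
Both lie in $[\ell^2/2,2\ell^2]$, and $\sigma$ and $q$ are $\OO(\epsilon)$. The variable $L_0=-x\cdot w-\tau/2$ has law $\Normal(-\tau/2,s)$, and $L-L_0=(\tau-|w|^2)/2$. Hence $\E|L-L_0|=\OO(d^{-1/2})$, and Bernstein's inequality gives $\PP(|L-L_0|>K\sqrt{\log d/d})\le2/d$.

The functions $\psi(L)$ and $L\psi(L)$ are $1$-Lipschitz. Also
\[
|\psi'(L)-\psi'(L_0)|\le|L-L_0|+\mathbf 1_{\{|L_0|\le|L-L_0|\}},
\]
and $L_0$ has a bounded density. We may therefore replace $L$ by $L_0$ in the expectations of $\psi(L)$, $\psi'(L)$ and $L\psi(L)$, with error $\OO(\delta)$. Let $\Phi$ be the standard normal distribution function. Direct calculation gives
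\begin{gather*}
B:=\E\psi'(L_0)=e^{(s-\tau)/2}\,\Phi\Big(\frac\tau{2\sqrt s}-\sqrt s\Big),\qquad A:=\E\psi(L_0)=B+\Phi\Big(-\frac\tau{2\sqrt s}\Big),\\
-2\,\E[L_0\psi(L_0)]=\tau A-2sB .
\end{gather*}
Put $t=\ell/2$, $b_0=\Phi(-t)$ and $R=\Phi'(t)/\Phi(-t)$. At $s=\tau=\ell^2$ we have $B=b_0$, $A=2b_0$ and
\[
s\,\partial_sB=b_0\chi,\qquad s\,\partial_sA=c_0,\qquad s\,\partial_s(\tau A-2sB)=-\ell^2\gamma,
\]
where
\[
\chi=2t^2-\tfrac32tR,\qquad c_0=b_0(\chi+\tfrac12tR),\qquad\gamma=2b_0(1+t^2-tR).
\]
Taylor's theorem now gives \eqref{eq:o4} and \eqref{eq:o5}. It also gives \eqref{eq:o3}, with no term linear in $\sigma$, because $\tau A-2sB$ vanishes whenever $s=\tau$.

It remains to bound the constants. The inequalities of Sampford \cite{sampford} and Birnbaum \cite{birnbaum} state that, for $t>0$,
\[
\tfrac14\big(3t+\sqrt{t^2+8}\big)<R<\tfrac12\big(t+\sqrt{t^2+4}\big).
\]
The upper bound gives $tR<1+t^2$, so $\gamma>0$. It also gives
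\[
\chi>\tfrac14\big(5t^2-3t\sqrt{t^2+4}\big)\ge-\tfrac12,
\]
because $(5t^2+2)^2-9t^2(t^2+4)=4(2t^2-1)^2\ge0$. For $t\le3/2$ we have $\sqrt{t^2+8}\ge2t$, so the lower bound gives $R>5t/4$. Hence $\chi<t^2/8<1/2$. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Decreasing $\zeta_0$ if necessary, we have $1\le\Lambda\le\zeta_0^2d$ and $ch<1$. There are at most $3nk\le2e^\Lambda/(Nd)$ values of $t$. The bounds on $Y(0)$ are the standard estimates for $N$ independent Gaussian vectors \cite[Theorems 3.1.1 and 4.6.1]{vershynin}. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{\text{sweeps }u}\Pi_{u,t}=\OO(d),\qquad\sum_{\text{resamplings }u}\Pi_{u,t}=\OO(1+d/k).
\end{equation}
The same bounds hold for $\Pi_{u,t}^2$.

\emph{Ancestral lines.} Given the resampling indices, only sweeps contribute to $Z(t)$. In a sweep $u\le T$, the change in $|x|^2$ is at most $2|x\cdot w|+|w|^2$ in absolute value. This is conditionally sub-exponential with norm $\OO(1)$. So the centred increment $D$ of $\rho$ satisfies $\E[e^{ydD}\mid\text{past}]\le e^{Ky^2}$ for $|y|\le1/K$. By \eqref{eq:sums}, $\E e^{ydZ(t)}\le e^{\OO(y^2d)}$. Taking $y=\pm\sqrt{\Lambda/d}$ shows that $|Z(t)|=\OO(\sqrt{\Lambda/d})$ with probability at least $1-2e^{-2\Lambda}$. A union bound over steps and particles completes this case.

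\emph{Averages.} Put $\hat x=(1,x)$ and $\hat w=(0,w)$. The quantities $m$ and $S$ are blocks of $\hat S=\overline{\hat x\hat x^\top}$, and $\bar\rho=\tr S/d-1$. It therefore suffices to bound $Z(t)$ for $Y=\hat S$. Before step $T$ we have $\|\hat S\|=\OO(1)$ and $|\hat x|^2=\OO(d)$ for every particle.

We use the matrix Freedman inequality \cite{tropp}. Consider a martingale of symmetric $(d+1)\times(d+1)$ matrices, started at zero. Suppose that its increments have norm at most $M$, and that the sum of their conditional second moments has norm at most $V$. Then its final norm exceeds $y$ with probability at most
\[
2(d+1)\exp\{-y^2/(2V+2My/3)\}.
\]
Within each step we reveal the conditionally independent particles one at a time.
\begin{itemize}
\item At a resampling step, each particle contributes $(\hat x\hat x^\top-\hat S)/N$, where $x$ is drawn uniformly from the current particles. This has norm $\OO(d/N)$. The $N$ second moments sum to at most $N^{-1}\overline{|\hat x|^2\hat x\hat x^\top}$, which has norm $\OO(d/N)$.

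\item In a sweep, each particle contributes $(\Xi-\E\Xi)/N$, where $\Xi=a(\hat x\hat w^\top+\hat w\hat x^\top+\hat w\hat w^\top)$. Write $w=\sqrt h\,C^{1/2}z$ with $z$ standard normal, and replace $\Xi$ by $\tilde\Xi=\Xi\,\mathbf 1_{\{|z|^2\le50d\}}$. Since $\PP(|z|^2>50d)\le e^{-10d}$, no $\Xi$ is altered outside an event of probability $nNk\,e^{-10d}\le e^{-\Lambda}$. Since $\E\|\Xi\|^2=\OO(d)$, the change in the conditional means alters $Z(t)$ by $\OO(d^{3/2}e^{-5d})=\OO(\zeta)$. Now $\|\tilde\Xi\|=\OO(\sqrt d)$, and for every unit vector $v$,
\[
\E|\tilde\Xi v|^2\le3\,\E\big[|\hat x|^2(\hat w\cdot v)^2+|w|^2(\hat x\cdot v)^2+|w|^2(\hat w\cdot v)^2\big]=\OO\big(1+(\hat x\cdot v)^2\big).
\]
Hence the $N$ second moments in one sweep sum to a matrix of norm $\OO(1/N)$.
\end{itemize}
By \eqref{eq:sums} we may take $M=\OO(d/N)$ and $V=\OO(d/N+d^2/(Nk))$. The martingale is therefore $\OO(\sqrt{V\Lambda}+M\Lambda)=\OO(\zeta)$ with probability at least $1-2(d+1)e^{-2\Lambda}$. A union bound over $t$ and the three values of $c$ completes the proof. \qed

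\end{document}
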